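# A Short Proof of the Accuracy Guarantee for Unsupervised Few-shot Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Unsupervised few-shot prompt learning* (UFPL) chooses a prompt by its agreement with pseudo-labels, which also serve as in-context demonstrations. Zhang et al. (2024) bounded the expected accuracy of the chosen prompt in a binary model. We give a short proof of their bound, with the same hypotheses and constants. After the pseudo-labels are centered, the estimate follows by expanding one square and counting pairs of indices. The proof keeps the second-moment strategy of the original, but needs no conditional moments of agreement indicators and quotes no sampling inequality. A separate argument, based on ordering the inputs, strengthens the bound by replacing the number of prompts $d$ with $2\ln d$.

## 1. Introduction

A large language model can label a dataset and then use its own labels to improve its prompt. UFPL (Zhang et al., 2024) uses these pseudo-labels both as training targets and as demonstrations. This double use creates dependence, since the label that scores one prediction helps to produce others.

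The theoretical result of Zhang et al., their Proposition 1, bounds the cost of selecting a prompt under this dependence. Their proof, the only one we know of, introduces indicators of correctness and agreement and computes the conditional mean of the latter. It then bounds the variances and covariances of the residuals. Finally, it combines these with a standard variance bound for sampling without replacement.

In this paper, we center the pseudo-labels themselves. The score of every prompt is then a correlation, and its mean squared error can be bounded in one chain of inequalities. The proof uses only independence, linearity of expectation, and the Cauchy–Schwarz inequality. The original is already short, and our simplification is one of execution rather than of strategy; Remark 1 states what is kept and what is removed. We also prove a stronger guarantee by a different method, on which the short proof does not depend.

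## 2. Related Work

**Learning from Noisy Labels.** Independent label flips were studied by Angluin and Laird (1988). The identity $\mathbb E[\tilde y]=(2p-1)y$ behind our centering is standard, and is the linear case of the loss correction of Natarajan et al. (2013). Batson and Royer (2019) compare denoisers on noisy data by requiring each prediction to ignore its own target. The model of Zhang et al. (2024) has the same property.

**Validation of Local Rules.** Second-moment bounds for leave-one-out estimates of local rules go back to Rogers and Wagner (1978). Azadkia (2019) analyzes leave-one-out selection of the number of neighbors, using Euclidean geometry to limit how many neighborhoods contain a given point. The present model has no such limit. We handle the batch through inclusion probabilities of pairs, a classical device in survey sampling (Horvitz and Thompson, 1952).

**Dependent Sums.** Writing a dependent sum as an average of simpler sums and applying convexity is an idea of Hoeffding (1963), extended to dependency graphs by Janson (2004). Bax et al. (2014) average over permutations to validate nearest-neighbor classifiers. Section 4 combines Hoeffding's idea with the random ordering used to prove the Caro–Wei bound on independent sets (see Alon and Spencer, 2016).

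## 3. Our Approach

This section fixes notation, recalls the model, and proves the guarantee.

### 3.1 Notations

Let $S=\{\mathbf x_i\}_{i=1}^n$ be a fixed dataset with hidden labels $y_i\in\{-1,1\}$. Let $\mathcal A$ be a set of $d$ prompts, where prompt $a$ assigns an attribute $a_i\in\{-1,1\}$ to $\mathbf x_i$. For $1/2<p<1$, let $q_K$ be the probability that $K$ independent votes, each correct with probability $p$, have a correct majority, with a fair coin deciding ties. We write $\operatorname{Acc}_S(a)$ for the fraction of indices $i$ at which the prediction $h_a(i)$, defined next, equals $y_i$.

### 3.2 Theoretical Analysis

**Example 1** (the model of Zhang et al., 2024). Each index $i$ has a fixed set $N_i$ of $K\ge1$ demonstration indices, with $i\notin N_i$. There are a prompt $a_\star\in\mathcal A$ and signs $s_1,\dots,s_n$ such that $y_j=s_i(a_\star)_j$ whenever $j\in N_i\cup\{i\}$. The pseudo-labels $\tilde y_i\in\{-1,1\}$ are independent, and $\tilde y_i=y_i$ with probability $p$.

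Prompt $a$ predicts $h_a(i)=sa_i$, where the sign $s$ minimizes the number of $j\in N_i$ with $sa_j\ne\tilde y_j$. Equivalently, $s$ is the majority of the votes $a_j\tilde y_j$, $j\in N_i$. Ties are decided by fair coins, independent of each other and of the pseudo-labels.

The batch $B$ is a uniformly random set of $b$ indices, $1\le b\le n$, independent of the pseudo-labels and coins. The learned prompt $\hat a$ is any prompt that maximizes the number of $i\in B$ with $h_a(i)=\tilde y_i$.

**Proposition 1** (Zhang et al., 2024). *In Example 1,*

$$
\mathbb E[\operatorname{Acc}_S(\hat a)]-p\;\ge\;q_K-p-\frac{\sqrt{d\,\bigl(1/b+(K+1)/n\bigr)}}{2(2p-1)}.
$$

*In particular, if the right-hand side is positive, $\hat a$ is more accurate in expectation than the pseudo-labels.*

**Proof.** Put $\mu=2p-1$ and $\xi_i=\tilde y_i-\mu y_i$, so that $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le1$. The learner maximizes the first of the two correlations

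$$
T_a=\frac1b\sum_{i\in B}h_a(i)\tilde y_i,
\qquad
M_a=\frac\mu n\sum_{i=1}^n h_a(i)y_i=\mu\bigl(2\operatorname{Acc}_S(a)-1\bigr).
$$

Under $a_\star$, the votes in $N_i$ independently equal $s_i$ with probability $p$. So $h_{a_\star}(i)$ is correct with probability $q_K$, independently of $\tilde y_i$, and $\mathbb ET_{\hat a}\ge\mathbb ET_{a_\star}=\mu(2q_K-1)$. Hence

$$
2\mu\bigl(q_K-\mathbb E[\operatorname{Acc}_S(\hat a)]\bigr)
\le\mathbb E[T_{\hat a}-M_{\hat a}]
\le\Bigl(\sum_a\mathbb E(T_a-M_a)^2\Bigr)^{1/2}.
\tag{1}
$$

Fix $a$, and let $\bar u$ be the average of the $n$ signs $u_i=h_a(i)\tilde y_i$. Averaging over the batch alone gives $\mathbb E_BT_a=\bar u$ and

$$
\mathbb E_BT_a^2=\frac1b+\frac{b-1}{bn(n-1)}\sum_{i\ne j}u_iu_j\le\frac1b+\bar u^2,
$$

because the coefficient lies in $[0,1/n^2]$ and the sum is at most $(n\bar u)^2$. Expanding the square therefore yields

$$
\mathbb E(T_a-M_a)^2
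\le\frac1b+\mathbb E(\bar u-M_a)^2
=\frac1b+\frac1{n^2}\sum_{i,j}\mathbb E\bigl[\xi_i\,\xi_j\,h_a(i)\,h_a(j)\bigr]
\le\frac1b+\frac{K+1}{n}.
$$

For the last step, a term vanishes unless $i\in N_j\cup\{j\}$, since otherwise $\xi_i$ is independent of the product of the other three factors. Each of the remaining $n(K+1)$ terms is at most $\mathbb E|\xi_i\xi_j|\le1$. Substituting into (1) proves the claim. $\blacksquare$

**Remark 1.** Three ideas come from Zhang et al.: the majority calculation for $a_\star$, the count of pairs with $i\in N_j\cup\{j\}$, and the root-sum-of-squares bound in (1). In their notation, $h_a(i)\xi_i=2R_i$ and $T_a-M_a=2D_a$.

The simplification is in two places. First, the residual appears as a sign times a centered label that is the same for all prompts. Its moments and orthogonality are then immediate, so the two families of indicators and the conditional-mean calculation disappear. Second, the batch is averaged inside the same square. This replaces both the quoted sampling-variance bound and the decomposition that joins it to the noise variance.

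## 4. Extension to Large Prompt Families

Proposition 1 certifies no gain once $d\ge b$, because its penalty then exceeds $1/2$. This section makes the dependence on $d$ logarithmic. The argument is less elementary, as it uses two results of Hoeffding (1963).

- **(H1)** If $X$ has mean zero and takes values in an interval of length $2$, then $\mathbb Ee^{tX}\le e^{t^2/2}$ for every real $t$ (Hoeffding's lemma).
- **(H2)** Let $X$ and $X'$ be the sums of $b$ uniform draws from a finite list of real numbers, without and with replacement respectively. Then $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for every continuous convex $\varphi$ (his Theorem 4).

**Proposition 2.** *In Example 1,*

$$
\mathbb E[\operatorname{Acc}_S(\hat a)]-p\;\ge\;q_K-p-\frac{\sqrt{2\ln d\,\bigl(1/b+(K+1)/n\bigr)}}{2(2p-1)}.
$$

**Proof.** Keep the notation of the previous proof. Fix $a$ and $\lambda>0$, and put

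$$
t=\frac{\lambda(K+1)}n,\qquad f_i=t\,h_a(i)\xi_i-\frac{t^2}2.
$$

For an ordering $\pi$ of the indices, let $A_\pi$ be the set of those $i$ that come after every member of $N_i$. Reveal the coins first, and then the pseudo-labels in the order $\pi$. For $i\in A_\pi$, the sign $h_a(i)$ is known before $\tilde y_i$ is revealed, and $f_i$ is known immediately afterwards. By (H1), $e^{f_i}$ has conditional mean at most $1$ given the past. Thus

$$
\mathbb E\exp\Bigl(\sum_{i\in A_\pi}f_i\Bigr)\le1.
$$

Each $i$ belongs to $A_\pi$ for exactly a fraction $1/(K+1)$ of the orderings. Averaging over $\pi$ and using convexity of the exponential gives

$$
1\ge\mathbb E\exp\Bigl(\frac1{K+1}\sum_{i=1}^nf_i\Bigr)
=\mathbb E\exp\Bigl(\lambda(\bar u-M_a)-\frac{\lambda^2(K+1)}{2n}\Bigr).
$$

By (H2) and (H1), $\mathbb E_Be^{\lambda(T_a-\bar u)}\le e^{\lambda^2/(2b)}$ for every value of the pseudo-labels and coins. With $\sigma^2=1/b+(K+1)/n$, the two bounds give $\mathbb Ee^{\lambda(T_a-M_a)}\le e^{\lambda^2\sigma^2/2}$. Jensen's inequality now yields

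$$
\mathbb E[T_{\hat a}-M_{\hat a}]
\le\frac1\lambda\ln\sum_a\mathbb Ee^{\lambda(T_a-M_a)}
\le\frac{\ln d}\lambda+\frac{\lambda\sigma^2}2.
$$

The infimum over $\lambda>0$ is $\sigma\sqrt{2\ln d}$. The first inequality in (1) finishes the proof. $\blacksquare$

**Remark 2.** Since $2\ln d<d$ for all $d\ge1$, Proposition 2 strictly improves Proposition 1. For example, take $p=0.8$, $K=5$, and $b=n=10^4$, so that $q_K=0.94208$. Proposition 1 certifies a gain for at most $41$ prompts, whereas Proposition 2 still does so for $10^9$.

## 5. Conclusion

We proved the accuracy guarantee for UFPL at full strength by centering the pseudo-labels and expanding one square. The term $1/b$ comes from the diagonal pairs of the batch, and $(K+1)/n$ is the fraction of pairs $(i,j)$ with $i\in N_j\cup\{j\}$. Averaging over orderings of the inputs gives a second proof, in which the dependence on the number of prompts is logarithmic.
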